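# Control-Energy Spectrum of Networks with Fluctuating Links

Claude

*Autonomous unpublished manuscript*

**Steering a stable undirected network of bounded degree through $N_D$ of its $N$ nodes costs an energy at least exponential in $N/N_D$. We ask how much of this barrier survives when the link weights fluctuate. For damped diffusive dynamics, with bounded weights that may vary rapidly and are known to the controller, we bound the best attainable energy from both sides by the entropy of a routing problem on the graph. On bounded-degree expanders the two bounds on the log-energy differ by $o(\ln^2N)$, and a modulation of any fixed depth attains the optimum to this accuracy. On these networks, weak independent $1/f$ noise on the links does equally well in all but a vanishing fraction of the directions. For random $d$-regular networks with random drivers, the optimal log-energy is $\ln^2(N/N_D)/\ln(d-1)+o(\ln^2N)$, and no network of maximum degree $d$ does better.**

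Yan et al. [1] studied the eigen-energies of a network, the inverse eigenvalues of its controllability Gramian. They found that the largest one grows as $e^{N/N_D}$ with little regard to the wiring, and they left time-varying systems open. For static networks, lower bounds of this kind are theorems [2–4]. Distance from the drivers is a further obstacle [5]; see [6] for a recent survey.

Li et al. [7] showed that a sequence of network snapshots can be far cheaper to control than its static aggregate. Time-dependent links have also been optimized numerically [8]. To our knowledge, neither the best possible growth of the energy with $N$ nor the kind of fluctuation that achieves it has been determined.

We keep the model of [1] and let its weights move:
$$\dot x=-\big(\delta I+L(w(t))\big)x+Bu,\qquad t\le0. \tag{1}$$
Here $L(w)$ is the weighted Laplacian of a connected simple graph with node set $V$, and the damping $\delta>0$ is fixed. The matrix $B$ attaches one input to each node of a nonempty driver set $D\ne V$. A *schedule* is any measurable choice of weights $w_e(t)\in[0,1]$. It is known to the controller and is the same for all target states.

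## Control energy and routing entropy

Let $\Psi(t)$ propagate (1) from time $t$ to time $0$. Reaching the state $x$ from rest costs $\min\int|u|^2dt=x^TG^{-1}x$, where
$$G=\int_{-\infty}^0\Psi(t)BB^T\Psi(t)^T\,dt .$$
The eigen-energies $\mathcal E_1\le\dots\le\mathcal E_N=\mathcal E_{\max}$ are the inverse eigenvalues of $G$, with $1/0=\infty$.

A *routing* of a nonempty set $S\subseteq V$ gives each node of $S$ a path from some driver. The *load* $f_e$ is the number of these routes that use link $e$. With $\ln_+=\max(\ln,0)$, define the *routing entropy*
$$\Lambda_\theta(S)=\frac1{|S|}\min_{\text{routings}}\sum_ef_e\ln_+(\theta f_e),\qquad \Lambda_\theta=\max_S\Lambda_\theta(S). \tag{2}$$
Thus each route pays about the logarithm of the load on every link it crosses. The minimum is a convex-cost flow problem. Its dual solution gives each node a *price* $\phi_i$, the marginal cost of one more route to $i$ (SI Sec. I).

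Let $\Delta$ be the maximum degree and $h$ the largest distance from a node to $D$. Put
$$K=\text{the least power of two that is at least }\Delta h\ln^2N,\qquad M=K^{11}.$$
Our lower bounds use $\theta=1/M$ and our upper bounds use $\theta=M$. For bounded degree and logarithmic $h$, the factor $M$ is polylogarithmic in $N$.

Throughout, $\eta\in(0,1/2)$ is fixed and $N$ is large. Positive constants $c,C$ depend only on $\delta$ and $\eta$, and on any degree bound or spectral gap that is declared fixed. We write $\phi_{(1)}\le\dots\le\phi_{(N)}$ for the sorted prices of the problem $S=V$, $\theta=1/M$.

## Controlling a network under arbitrary modulation

A link that carries $f$ independent signals in a limited time must carry them at a rate of order $f$. The next node attenuates such signals by a factor of order $1/f$, and these losses multiply along a route. The first theorem shows that no schedule escapes them.

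**Theorem 1.** *For every network, driver set and schedule,*
$$\ln\mathcal E_{\max}\ge2\Lambda_{1/M}-C\ln N, \tag{3}$$
$$\frac1N\sum_j\big(2\phi_{(j)}-\ln\mathcal E_j\big)_+\le C\ln N. \tag{4}$$

The proof (SI Sec. II) applies the exponential weights of Combes–Thomas and Davies [9] to a log-determinant.

## Controlling a network under weak designed modulation

**Theorem 2.** *For every network, driver set and static weights $w^0_e\in[0,1]$, there is a piecewise constant schedule with $|w_e(t)-w_e^0|\le\eta$ and*
$$\ln\mathcal E_{\max}\le\Big(2+\frac C{\ln K}\Big)\Lambda_M+C\ln N. \tag{5}$$

Routing along shortest paths gives $\Lambda_M\le h\ln(MN)$. So every network can be brought to $\mathcal E_{\max}\le N^{Ch}$: the number of nodes per driver is replaced in the exponent by the distance to the drivers.

We first switch links on and off, passing signals from node to node as in a bucket-brigade circuit [10] (SI Sec. III). We then show that a shallow ramp reveals, by extrapolation, almost everything that full switching would reveal (SI Sec. IV).

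## Controlling a network under $1/f$ noise

That schedule switches busy links quickly and quiet links slowly. Noise with equal variance in every octave offers each link all of these rates at once.

We use a Gaussian version of Voss's dyadic generator of $1/f$ noise [11]. Fix an integer $J$ with $NM\le2^J\le N^{40}$; the choice $J=\lceil34\log_2N\rceil$ suits every network. Draw a time unit $z$ uniformly from $[1,2]$. For each $j=0,\dots,J$, cut the half-line $t\le0$ into consecutive intervals $I$ of length $z2^{-j}$. Set
$$w_e(t)=w_e^0+\xi_e(t),\qquad \xi_e(t)=\sigma\sum_{I\ni t}\xi_{e,I},\qquad\sigma=\ln^{-2}N, \tag{6}$$
where the $\xi_{e,I}$ are independent standard Gaussians, and clip the result to $[0,1]$.

**Theorem 3.** *Take any network and driver set, static weights $w_e^0\in[\eta,1-\eta]$, and the schedule (6). There is an event $\Omega$ of probability at least $1-1/N$ such that*
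$$\mathbb E\Big[\frac{\mathbf 1_\Omega}N\sum_j\big|\ln\mathcal E_j-2\phi_{(j)}\big|\Big]\le\Big(2+\frac C{\ln K}\Big)\Lambda_M(V)-2\Lambda_{1/M}(V)+C\ln N. \tag{7}$$

The proof is in SI Sec. V. Whenever the right side is small compared with the mean price, the distribution of log-energies is that of the doubled prices. By (4), no design improves on this distribution.

## Expanders and random regular networks

By *expanders* we mean graphs of bounded degree whose unweighted Laplacian has a spectral gap bounded away from zero. For them the bounds meet (SI Sec. VI).

**Corollary 4.** *On expanders with arbitrary driver sets, let $H=\Lambda_1(V)$.*

*(a) The infimum of $\ln\mathcal E_{\max}$ over all schedules is $2H+o(\ln^2N)$. The same holds over schedules within $\eta$ of any given static weights.*

*(b) Under the noise of Theorem 3, with probability tending to one, all but $o(N)$ eigen-energies satisfy $\ln\mathcal E_j=2H+o(\ln^2N)$.*

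**Corollary 5.** *Fix $d\ge3$. Every network of maximum degree at most $d$, under every schedule, satisfies*
$$\ln\mathcal E_{\max}\ge\frac{\ln^2(N/N_D)}{\ln(d-1)}-C\ln N\ln\ln N. \tag{8}$$
*For a uniformly random $d$-regular graph with $N_D$ uniformly random drivers, with probability tending to one, Corollary 4 holds with $2H$ replaced by $\ln^2(N/N_D)/\ln(d-1)$.*

In particular, no modulation gives polynomial energy on a bounded-degree network with one driver.

The modulation may be shallow, but it has to be fast. If a piecewise constant schedule changes at most $\nu$ times in every unit interval, then (SI Sec. VI)
$$\ln\mathcal E_{\max}\ge c\sqrt{\frac N{N_D(\nu+\Delta)}}-C. \tag{9}$$

**Table 1: Controlling a random $d$-regular network through random drivers**

| Link weights | Directions | Logarithm of the energy |
|---|---|---|
| Static (known [4]) | hardest | at least $cN/N_D-C$ |
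| At most $\nu$ changes per unit time | hardest | at least $c\sqrt{N/(N_D(\nu+d))}-C$ |
| Best modulation of any fixed depth | hardest | $\ln^2(N/N_D)/\ln(d-1)+o(\ln^2N)$ |
| $1/f$ noise (6) | all but $o(N)$ | $\ln^2(N/N_D)/\ln(d-1)+o(\ln^2N)$ |

## Implications for observation

Let $\dot y(s)=-L(w(-s))y(s)$ with $y(0)=v$, and let $y_D$ be the restriction of $y$ to $D$. Since $L$ is symmetric,
$$v^TGv=\int_0^\infty e^{-2\delta s}|y_D(s)|^2\,ds. \tag{10}$$
So $G$ is also the observability Gramian of the reversed schedule, with sensors at $D$. Under unit white measurement noise, the $\mathcal E_j$ are the principal variances of the maximum-likelihood estimate of the initial state [1]. All our bounds apply to these variances. An observer need only record the weights, and does not have to know them in advance.

## Conclusion and discussion

The exponential barrier of [1] depends on the weights being static or slow. Once they fluctuate rapidly, the cost on an expander is set by the congestion of the routes from the drivers. Weak random fluctuations then reach the optimal exponent in almost every direction.

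The results have three limits. On general graphs, for example those with large hubs or long uncongested detours, the bounds (3) and (5) need not agree. For noise we have not determined the hardest direction. Finally, we count only the input energy and assign no cost to changing the weights.

## Supplementary Information

### I. Prices

Write $\psi(f)=|f|\ln_+(\theta|f|)$, which is convex.

**Lemma 1.** *Problem (2) has an optimal routing that uses each link in only one direction, and whose routes meet $D$ only at their first node. There is also a function $\phi$, zero on $D$, whose increments $g_e$ satisfy*
$$|g_e|\le\psi(f_e+1)-\psi(f_e)\ \text{ on all links},\qquad g_e\ge\ln_+(\theta f_e)\ \text{ along used links}. \tag{11}$$

*Proof.* This is the standard optimality condition for convex-cost flows [12]. Merge $D$ into one source. Every routing gives an integer flow of no larger cost. Conversely, an optimal integer flow can be made acyclic, and it then splits into routes.

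Give each arc $u\to v$ the length $\psi(f_{uv}+1)-\psi(f_{uv})$, where $f_{vu}=-f_{uv}$. Optimality and convexity exclude negative cycles. Let $\phi$ be the distance from the source. The triangle inequality for the two arcs of a link gives
$$\psi(f_e)-\psi(f_e-1)\le g_e\le\psi(f_e+1)-\psi(f_e),$$
which implies (11). ∎

The upper bound in (11) is zero if $\theta(f_e+1)\le1$, and at most $1+\ln(\theta(f_e+1))$ otherwise. For $\theta\le M\le N^{33}$ we obtain
$$\|\phi\|_\infty\le Ch\ln N=o(K/\Delta),\qquad\sum_{i\in S}\phi_i=\sum_ef_eg_e\ge|S|\Lambda_\theta(S). \tag{12}$$

### II. Proof of Theorem 1

**Lemma 2.** *Let $\phi$ be any function that vanishes on $D$, with $\|\phi\|_\infty\le N^3$ and increments $g_e$. Put $Z=N^{-5}e^\phi Ge^\phi$, where $e^\phi$ is diagonal. For every schedule,*
$$\ln\det(I+Z)\le1+\frac2\delta\|\phi\|_\infty\sum_e(\cosh g_e-1). \tag{13}$$

*Proof.* Put $T=\|\phi\|_\infty/\delta$. Times before $-T$ contribute to $Z$ a positive semidefinite matrix of trace at most $N^{-4}/(2\delta)$. They raise the left side by at most that amount.

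The remaining contribution is $X(0)$, where $X(-T)=0$ and
$$\dot X=\tilde AX+X\tilde A^T+N^{-5}BB^T,\qquad\tilde A=-e^\phi(\delta I+L)e^{-\phi}.$$
Writing $\mathbf e_u$ for coordinate vectors,
$$\tilde A+\tilde A^T=-2(\delta I+L)+2\sum_{e=uv}w_e(\cosh g_e-1)(\mathbf e_u\mathbf e_v^T+\mathbf e_v\mathbf e_u^T).$$
The first term is negative definite. Each matrix $\mathbf e_u\mathbf e_v^T+\mathbf e_v\mathbf e_u^T$ has a single positive eigenvalue, equal to one. Since $0\preceq X(I+X)^{-1}\preceq I$,
$$\frac d{dt}\ln\det(I+X)\le\operatorname{tr}\big[(\tilde A+\tilde A^T)X(I+X)^{-1}\big]+N^{-4}\le2\sum_e(\cosh g_e-1)+N^{-4}.$$
Integrating over $[-T,0]$ gives (13). ∎

Now take the prices of a set $S$ for $\theta=1/M$. If $g_e\ne0$, then $f_e\ge1$, $g_e>0$ and $\exp(g_e)\le6f_e/M$. For $g\ge0$ we have $\cosh g-1\le g\exp(g)/4$. By (12),
$$\sum_e(\cosh g_e-1)\le\frac2M\sum_ef_eg_e\le\frac{2K|S|}M.$$
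Hence $\ln\det(I+Z)\le2|S|$. On the other hand,
$$\det(I+Z)\ge\det Z_{SS}\ge\big(N^5\mathcal E_{\max}\big)^{-|S|}\exp\Big(2\sum_{i\in S}\phi_i\Big).$$
Together with (12), this proves (3).

For (4), take $S=V$. We use the Gel'fand–Naimark–Lidskii theorem [13]: for positive definite $P,Q$, with eigenvalues in decreasing order, the vector $\ln\lambda(PQ)-\ln\lambda(Q)$ is majorized by $\ln\lambda(P)$. Take $P=Z$ and $Q=N^5e^{-2\phi}$, so that $PQ$ is similar to $G$. For every convex function $\chi$ this gives
$$\sum_j\chi\big(2\phi_{(j)}-\ln\mathcal E_j-5\ln N\big)\le\sum_j\chi\big(\ln\lambda_j(Z)\big). \tag{14}$$
For $\chi(x)=x_+$ the right side is at most $\ln\det(I+Z)\le2N$. This proves (4), with singular $G$ covered by continuity. ∎

### III. A relay schedule

Take the routing and prices of Lemma 1 for a set $S$ and $\theta=M$. Prices rise by at least $\ln M>1$ at each step of a route. By (12), every route has at most $K/\Delta$ nodes, all with prices in $[0,K)$. Let $f_v$ be the number of routes that contain node $v$.

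Select any subfamily of the routes, and let $U$ be the set of their nodes. Give each $i\in U$ one *wave*: an initial segment of a selected route that ends at $i$. If the route of $i$ itself is selected, use that route.

**Stages.** Put $\tau=K^{-6}$ and cut $[-\tau,0]$ into $K$ equal stages. Assign the wave of $i$ to a stage according to $\lfloor\phi_i\rfloor$, with higher prices first. Each route supplies at most one wave per stage, so at most $f_v$ waves of a stage contain $v$. The last wave to visit a node is its own.

**Slots.** A wave starts with an input slot of length $1/(16K^8f_v)$ at its driver $v$. It then crosses its links $uv$ in consecutive slots of length $1/(16K^8\max(f_u,f_v))$. Its *stay* at $v$ is the union of its one or two slots that involve $v$. A stay lasts at most $1/(8K^8f_v)$, and a whole wave lasts at most $1/16$ of a stage.

Choose launch times one by one, as in bufferless packet routing [14]. An earlier wave through $v$ forbids a set of launch times of measure at most $1/(4K^8f_v)$. In total at most a quarter of the stage is forbidden. So we can launch every wave in the first half of its stage, with all stays at each node disjoint.

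**Windows.** Inside each slot choose a dyadic interval of at least a quarter of its length, called a *window*. A window $a$ on link $uv$ has length
$$\tau_a\ge\frac1{64K^8\max(f_u,f_v)}. \tag{15}$$
All windows, including input windows, have length at least $1/(NM)$.

Give each link a constant weight $\omega_a$ during its window $a$, and weight zero outside its windows. Use inputs that are constant on input windows and zero elsewhere. Consider the undamped system $\dot x=-Lx+Bu$, starting from rest at time $-\tau$.

Let $m_a$ be the amount delivered to the receiving node in window $a$. A link window from $u$ to $v$ transfers
$$m_a=c_a(x_u-x_v),\qquad c_a=\tfrac12\big(1-e^{-2\omega_a\tau_a}\big), \tag{16}$$
where $x$ is evaluated when the window opens. Nodes outside $U$ remain at zero.

**Lemma 3.** *For any complex $\omega_a$, the linear map from the $|U|$ input amounts to $x_U(0)$ has determinant $\pm\prod_ac_a$, the product being over link windows.*

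*Proof.* Treat all the $m_a$ as free variables. Between its windows, $x_u$ is the total received by $u$ minus the total sent. For link windows put $\rho_a=m_a-c_a(x_u-x_v)$. In time order, the change of variables from $m$ to the $\rho_a$ and the input amounts is unitriangular. The required determinant is therefore, up to sign, that of $m\mapsto(\rho,x_U(0))$.

Each stay at $u$ opens with one delivery to $u$. Pair this variable with the form $\rho_a$ of the window that closes the stay. For the last stay, pair it with $x_u(0)$. The paired form contains this variable with coefficient $-c_a$ or $1$. Its other variables are earlier deliveries to $u$ and deliveries to nodes of higher price.

Order the variables by decreasing price of the receiver, and then by time. The matrix is triangular, with these coefficients on its diagonal. ∎

### IV. Proof of Theorem 2

**Selecting routes.** Put $\Lambda'=(1+2/\ln M)\Lambda_M$, which is at most $Ch\ln N$. Take any $S$, with $n=|S|$, and the routing of Sec. III. On used links $g_e\le2+\ln(Mf_e)$, so the mean price on $S$ is at most $\Lambda'$. By Markov's inequality, at least $n/K$ routes end at a price of at most $\Lambda'+1$.

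Call a used link $e=uv$ *weak* if $f_e<\max(f_u,f_v)/(2K^2)$. The number of routes containing a weak link is at most
$$\frac\Delta{2K^2}\sum_vf_v\le\frac n{2K}.$$
Select the routes that end at a price of at most $\Lambda'+1$ and contain no weak link. There are at least $n/(2K)$ of them. Build their relay schedule with all $\omega_a=1$.

**Bounding the energy.** By Lemma 3, every unit vector supported on $U$ can be reached exactly. Along this trajectory, let $\alpha_v$ be the largest value of $|x_v|$ outside the windows of $v$.

In a window from $u$ to $v$ we have $|m_a|\le2\alpha_v$. By (16), the values of $|x_u|$ just before and just after it are at most $5\alpha_v/c_a$. Outside its windows, $x_u$ takes no other values except its initial and final ones. Since the link is not weak and $c_a\ge\tau_a/2$, (15) and (11) give
$$5/c_a\le1280K^{10}f_e\le Mf_e\le\exp(\phi_v-\phi_u).$$
Induction on decreasing price yields $\alpha_u\le\exp(\Lambda'+1-\phi_u)$.

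Each input amount is thus at most $2e^{\Lambda'+1}$ in modulus. The energy is at most $4N^2Me^{2\Lambda'+2}\le1/\epsilon$, where
$$\epsilon=N^{-36}e^{-2\Lambda'}.$$
Call this on/off block $w^*$. By duality, in the notation of (10),
$$\int_0^\tau|y_D(s)|^2ds\ge\epsilon\,|y_U(0)|^2\qquad\text{under }w^*. \tag{17}$$

Start with $S=V$, remove $U$ from $S$, and repeat. After at most $K^2$ rounds the sets $U$ cover $V$.

**Making the modulation shallow.** We now work in the reversed time $s$ of (10). Put
$$k=\lceil2\ln(1/\epsilon)/\ln K\rceil,\qquad p=\lceil2k/\eta\rceil<K.$$
For one round, consider a ramp of consecutive blocks $j=0,\dots,p$, each of length $\tau$, with weights $w^0+(j/p)(w^*-w^0)$. Start it from a vector of norm at most one. Let $Y_j\in L^2(0,\tau;\mathbb R^D)$ be the output in block $j$.

Expand the solution in its Dyson series in $L$. We claim that the order-$m$ term of the state at the start of block $j$ is a polynomial in $j$ of degree at most $2m$. Indeed, the order-$l$ term of a single block's propagator has degree at most $l$ in $j$. By induction, the increment of the order-$m$ term across block $j$ has degree at most $\max_{l\ge1}[l+2(m-l)]=2m-1$. Summing over blocks raises the degree by one.

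It follows that the order-$m$ term of $Y_j$ also has degree at most $2m$. For $0\le j\le p$ its norm is at most $(2\Delta K\tau)^m\le K^{-m}$. Hence $Y_j$ is within $2K^{-k}\le2\epsilon^2$ of a polynomial in $j$ of degree less than $2k$.

The Lagrange coefficients that extrapolate from $0,\dots,2k-1$ to $p$ have total modulus at most $(2p)^{2k-1}/(2k-1)!\le C^k$. Therefore
$$\|Y_p\|\le C^k\Big(\max_{j<2k}\|Y_j\|+\epsilon^2\Big),\qquad C^k\le C\epsilon^{-C/\ln K}. \tag{18}$$

**The schedule.** Run only the first $2k$ blocks of each round's ramp, one round after another, and use $w^0$ at all other times. These weights lie in $[0,1]$ and within $\eta$ of $w^0$.

Let $|v|=1$. Some round has $|v_U|\ge1/K$. Imagine its ramp continued through block $p$. The total elapsed time is at most $K^{-3}$, so the state entering that block is within $2\Delta K^{-3}\le1/(2K)$ of $v$. By (17), $\|Y_p\|\ge\sqrt\epsilon/(2K)$.

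The term $C^k\epsilon^2$ in (18) is less than half of this. So one of the blocks actually run satisfies $\|Y_j\|\ge C^{-k}\sqrt\epsilon/(4K)$. By (10),
$$v^TGv\ge cK^{-2}\epsilon^{1+C/\ln K},$$
which proves (5). ∎

### V. Proof of Theorem 3

Build the windows of Sec. III for $S=V$, selecting all routes. Link $e$ then has exactly $f_e$ windows. The $N$ input windows define $N$ orthonormal inputs.

For complex weights $w$ on $[-\tau,0]$, let $R(w)$ be the $N\times N$ matrix of final states that these inputs produce in the undamped system. Put $F(w)=\ln|\det R(w)|$. The function $F$ is subharmonic along every holomorphic one-parameter family of weights, and
$$F(w)\le2N\Delta\tau\|w\|_\infty. \tag{19}$$
This upper bound justifies the exchanges of integrals below.

Let $\xi$ denote the noise in (6) with time unit one, restricted to $[-\tau,0]$. Every window is one of its intervals. Gaussian tail bounds show that $\mathbb E\|\xi\|_\infty^2\le1$, and that $\Omega=\{\|\xi\|_\infty\le\eta\}$ fails with probability at most $\exp(-c\ln^3N)$. On $\Omega$ no clipping occurs during $[-z\tau,0]$. Rescaling time by $z$ and applying Bessel's inequality gives
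$$\ln\det G\ge2F\big(z(w^0+\xi)\big)-CN\qquad\text{on }\Omega. \tag{20}$$
For complex $\zeta$, define $Q(\zeta)=\mathbb E\,F(\zeta(w^0+\xi))$. We need a lower bound on $\int_1^2Q(z)\,dz$.

**Removing the static weights.** Let $\xi'$ be an independent copy of $\xi$, and put $\Xi=\xi+i\xi'$. As in the Gaussian rotation argument of Maurey and Pisier [15], $\xi\cos\vartheta+\xi'\sin\vartheta$ has the law of $\xi$. For $\zeta=e^{i\vartheta}$,
$$\zeta\,(w^0+\xi\cos\vartheta+\xi'\sin\vartheta)=\tfrac12\Xi+\zeta w^0+\tfrac12\zeta^2\,\overline\Xi .$$
The right side is a polynomial in $\zeta$. The sub-mean inequality at $\zeta=0$ gives
$$\frac1{2\pi}\int_0^{2\pi}Q(e^{i\vartheta})\,d\vartheta\ge\mathbb E\,F(\Xi/2). \tag{21}$$

**Removing the unwanted noise.** Multiply by a common phase all coefficients $\xi_{e,I}+i\xi'_{e,I}$ for which $I$ is not a window of $e$. This preserves the law of $\Xi$. By the sub-mean inequality, setting those coefficients to zero cannot increase $\mathbb EF(\Xi/2)$.

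What remains is a relay schedule with $c_a=(1-e^{-\sigma\tau_a\gamma_a})/2$, where each $\gamma_a$ has independent standard Gaussian real and imaginary parts. We have $\mathbb E\ln|\gamma_a|>0$. Also, $\ln|(1-e^{-x})/x|$ has nonnegative mean on circles about the origin. Hence $\mathbb E\ln|c_a|\ge\ln(\sigma\tau_a/2)$. Lemma 3 and (15) give
$$\mathbb EF(\Xi/2)\ge-\sum_{e=uv}f_e\ln\frac{128K^8\max(f_u,f_v)}\sigma-\frac N2\ln(NM).$$

At an endpoint of a used link, $f_v\le2\sum_{e\ni v}f_e$. So the sum of $\max(f_u,f_v)$ over used links is at most $4\Delta\sum_ef_e$. By Jensen's inequality,
$$\sum_ef_e\ln\frac{\max(f_u,f_v)}{f_e}\le\ln(4\Delta)\sum_ef_e.$$
Since $512K^8\Delta/\sigma\le M$, we conclude that
$$\mathbb EF(\Xi/2)\ge-N\Lambda_M(V)-CN\ln N. \tag{22}$$

**Returning to real time units.** By (19), (21) and (22), the function $q=N-Q$ is nonnegative, superharmonic and not identically infinite in the disc $|\zeta|<K$. Every such function satisfies
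$$\int_1^2q(x)\,dx\le\Big(1+\frac C{\ln K}\Big)\frac1{2\pi}\int_0^{2\pi}q(e^{i\vartheta})\,d\vartheta. \tag{23}$$
To see this, use the Riesz decomposition of $q$ into a nonnegative harmonic function and a positive mixture of Green functions $\ln\big(|K^2-\zeta\bar b|/(K|\zeta-b|)\big)$.

- For a pole with $|b|\le\sqrt K$, the circle mean is $\ln K-\ln_+|b|\ge\frac12\ln K$. The mean over $[1,2]$ exceeds it by at most a constant.
- All other terms are nonnegative and harmonic in $|\zeta|<\sqrt K$. For them, Harnack's inequality gives the factor $1+C/\sqrt K$.

This proves (23). Combining (21)–(23),
$$\mathbb E\,F\big(z(w^0+\xi)\big)\ge-N\Big(1+\frac C{\ln K}\Big)\Lambda_M(V)-CN\ln N. \tag{24}$$

**From the determinant to the spectrum.** Take $Z$ from Sec. II, with $S=V$ and $\theta=1/M$. Since $\ln\det(I+Z)\le2N$,
$$\sum_j|\ln\lambda_j(Z)|\le4N-\ln\det Z.$$
Apply (14) with $\chi(x)=|x|$, followed by (12) and (20). On $\Omega$ this gives
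$$\frac1N\sum_j|\ln\mathcal E_j-2\phi_{(j)}|\le-\frac2NF\big(z(w^0+\xi)\big)-2\Lambda_{1/M}(V)+C\ln N.$$
By (19), the right side is always at least $-C(K+\|\xi\|_\infty)$. Its expectation over the complement of $\Omega$ is therefore at least $-1$, by the Cauchy–Schwarz inequality. Now (24) gives (7). ∎

### VI. Expanders, bounded degree and slow switching

**Proof of Corollary 4.** On expanders $h=O(\ln N)$. Thus $\Lambda_M=O(\ln^2N)$ and $\ln M=O(\ln\ln N)$. We show that
$$\Lambda_M\le\Lambda_{1/M}(V)+o(\ln^2N). \tag{25}$$

Take an optimal routing of $V$ for $\theta=1/M$, and put $g=\sqrt{\ln N\ln M}$. Call a link *heavy* if $f_e\ge M\exp(g)$. The total load on heavy links is at most $N\Lambda_{1/M}(V)/g$. Stop each route just before its first link that is not heavy, if it has one. The number $b_v$ of routes now ending at $v$ is at most $1+\Delta M\exp(g)$.

Given $S$ with $|S|=n$, multiply this truncated flow by $n/N$. Complete it to a real flow serving $S$ by adding the electrical flow $f'$ with demand $\beta=\mathbf 1_S-(n/N)b$. This flow is the gradient of $\int_0^\infty e^{-sL_1}\beta\,ds$, where $L_1$ is the unweighted Laplacian.

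The vector $\beta$ has mean zero. So $\|e^{-sL_1}\beta\|\le\min(1,\sqrt Ne^{-cs})\|\beta\|$ in both the $\ell^1$ and $\ell^\infty$ norms. Consequently
$$\|f'\|_1\le Cn\ln N,\qquad\|f'\|_\infty\le CM\exp(g)\ln N.$$

By integrality of flow polytopes, the completed flow $\tilde f$ is an average of integer flows obtained by rounding its entries up or down. Hence
$$n\Lambda_M(S)\le\sum_e\chi(|\tilde f_e|),\qquad\chi(x)=x\ln(M(x+1)).$$
Convexity gives $\chi(x+x')\le\frac12\chi(2x)+\frac12\chi(2x')$. Applying this to the two parts of $\tilde f$ yields
$$\Lambda_M(S)\le\Big(1+\frac{\ln(4M^2)}g\Big)\Lambda_{1/M}(V)+C(g+\ln M)\ln N.$$
This proves (25).

Since $\Lambda_{1/M}(V)\le H\le\Lambda_M$, Theorems 1 and 2 give part (a).

For part (b), apply (4) to the schedule of Theorem 2. This shows that the mean of $(\phi_{(j)}-H)_+$ is $o(\ln^2N)$. By (12), the mean price is at least $H-o(\ln^2N)$. So the mean of $|\phi_{(j)}-H|$ is $o(\ln^2N)$. The right side of (7) is also $o(\ln^2N)$, and Markov's inequality finishes the proof. ∎

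**Proof of Corollary 5.** Put $b=d-1$ and $q=N/N_D$. At most $3N_Db^r$ nodes lie within distance $r$ of $D$. At most $dN_Db^r$ links join distance $r$ to distance $r+1$. In Lemma 2 take
$$\phi_i=\sum_{0\le r<\operatorname{dist}(i,D)}\ln_+\frac q{b^r\ln^4N}.$$
Then $\|\phi\|_\infty\le C\ln^2N$ and $\sum_e(\cosh g_e-1)\le CN/\ln^3N$. So $\ln\det Z\le CN$, and $\ln\mathcal E_{\max}$ is at least twice the mean of $\phi$, minus $C\ln N$.

For all but $3N/\ln^4N$ nodes, the sum defining $\phi_i$ contains every nonzero term. It then equals $\ln^2q/(2\ln b)+O(\ln N\ln\ln N)$. This proves (8).

With probability tending to one, a random $d$-regular graph is an expander [16] and has diameter $\ell\le\log_bN+O(\ln\ln N)$ [17]. For $r\le\ell$, every node lies within distance $\ell-r$ of any given ball of radius $r$. Such a ball therefore has at least $Nb^{r-\ell}/3$ nodes.

A ball with at least $\min(N,2q\ln N)$ nodes misses the random drivers with probability at most $N^{-2}$. So $h\le\log_bq+O(\ln\ln N)$ with probability tending to one.

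In a shortest-path forest, a link from distance $r$ to distance $r+1$ has load at most $b^{h-r}$. Thus
$$2H\le h(h+1)\ln b\le\frac{\ln^2q}{\ln b}+o(\ln^2N).$$
The reverse inequality follows from (8) and Corollary 4(a). ∎

**Proof of (9).** Let $k\ge1$ be an integer. Cut the range $0\le s\le k$ in (10) into at most $Ck(\nu+\Delta)$ intervals, each of length at most $1/(2\Delta)$ and with constant weights. Require $y_D$ and its first $k-1$ right derivatives to vanish at the start of each interval.

These are at most $CN_Dk^2(\nu+\Delta)$ linear conditions on $v$. If this number is less than $N$, some unit vector satisfies them. Taylor's theorem then gives $|y_D|\le1/k!$ on $[0,k]$, so
$$v^TGv\le\frac k{(k!)^2}+\frac{e^{-2\delta k}}{2\delta}.$$
Take the largest admissible $k$. If there is none, (9) follows from $\|G\|\le1/(2\delta)$. ∎
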